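# Hankel-Norm Approximation of Descriptor Systems from the Leading Hankel Singular Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

For large descriptor systems, the Hankel-norm approximation of order $r$ is usually computed from a balanced truncation of order $q>r$. The error is then at most $\varsigma_{r+1}+2\tau$, where $\varsigma_{r+1}$ is the optimal error and $\tau$ is the sum of the discarded Hankel singular values. This paper asks whether the loss $2\tau$ really occurs and whether it can be avoided. It is shown that the full loss is approached in the worst case as $\varsigma_1\to\infty$. A method is then constructed which uses the same $q$ singular vector pairs, weights them by a rational filter built from the discarded singular values, and solves one bordered eigenvalue problem with the original pencil. If the system is stable, $\varsigma_{r+1}$ is simple, $\varsigma_q>\varsigma_{q+1}$ and $2\tau\le\varsigma_{r+1}$, the method gives a stable model with error at most $\varsigma_{r+1}+2\tau^4/\varsigma_{r+1}^3$, for any number of inputs and outputs. No other filter depending only on the singular values improves the exponent four. The analysis assumes exact arithmetic and exact singular vectors.

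## 1 Introduction

Models of circuits, incompressible flows and constrained mechanisms combine differential equations with algebraic constraints. In the linear time-invariant case, they are descriptor systems

$$E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t), \tag{1}$$

with $E,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, $D\in\mathbb R^{p\times m}$ and transfer function $G(s)=C(sE-A)^{-1}B+D$. The pencil $\lambda E-A$ is assumed to be c-stable: it is regular and its finite eigenvalues have negative real parts. Model reduction replaces (1) by a system with only $r\ll n$ finite poles. In the Hankel semi-norm, the smallest possible error is the proper Hankel singular value $\varsigma_{r+1}$.

This optimum goes back to Adamjan, Arov and Krein [1]. Glover [6] constructed it from a minimal balanced realization. Safonov, Chiang and Limebeer [11] removed the balancing step, using the complete Gramians instead, and a parallel dense implementation was given in [3]. With a single input, one singular vector pair determines an optimal model. The multivariable formulas involve all pairs, whereas balanced truncation needs only the leading ones.

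Benner and Werner [4] developed the generalized Hankel-norm approximation (GHNA) for (1); see also [5]. Their *approximate GHNA* applies Glover's formulas to a balanced truncation of order $q>r$ and satisfies

$$\|G-\hat G\|_H\le\varsigma_{r+1}+2\tau_q,\qquad \tau_q=\sum_{j>q}\varsigma_j. \tag{2}$$

Related two-stage schemes appear in [7] for infinite-dimensional systems and in [13] for sampled data. These analyses also add the error of the first stage to that of the second. The twice-the-tail bound for balanced truncation is known to be attained in the $\mathcal H_\infty$-norm [10], but this does not decide whether (2) is sharp.

This paper determines how much optimality has to be given up when only $q$ singular vector pairs are used. There are two contributions.

1. The bound (2) is asymptotically attained as $\varsigma_1\to\infty$. Moreover, already for $r=1$ and $q=2$, every method that sees only the truncated system and the Hankel singular values has a worst-case loss of first order in $\tau_q$ (Theorem 1).
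2. A filtered method which returns to the original pencil achieves
$$\|G-\hat G\|_H\le\varsigma_{r+1}+\frac{2\tau_q^4}{\varsigma_{r+1}^3}, \tag{3}$$
provided that $\varsigma_{r+1}$ is simple, $\varsigma_q>\varsigma_{q+1}$ and $2\tau_q\le\varsigma_{r+1}$ (Theorem 2). The exponent is sharp for filters depending only on the singular values (Theorem 3).

With $\varepsilon=\tau_q/\varsigma_{r+1}$, the relative loss thus drops from $2\varepsilon$ to $2\varepsilon^4$. The bound (3) does not depend on the dimensions, the index, the poles, or the sizes of the gaps between singular values.

Section 2 collects the background. Section 3 contains the lower bounds, the new method and its analysis. Section 4 discusses the sparse computation, Section 5 gives two examples, and Section 6 concludes.

## 2 Mathematical Basics

Write $G=G_{sp}+P$ with $G_{sp}$ strictly proper and $P$ polynomial. Let $P_\ell$ and $P_r$ be the left and right spectral projectors for the finite eigenvalues of $\lambda E-A$. The proper Gramians [12] solve

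$$\begin{aligned}
E\mathcal G_{pc}A^T+A\mathcal G_{pc}E^T+P_\ell BB^TP_\ell^T&=0,&\mathcal G_{pc}&=P_r\mathcal G_{pc}P_r^T,\\
E^T\mathcal G_{po}A+A^T\mathcal G_{po}E+P_r^TC^TCP_r&=0,&\mathcal G_{po}&=P_\ell^T\mathcal G_{po}P_\ell.
\end{aligned} \tag{4}$$

Factor $\mathcal G_{pc}=R_pR_p^T$ and $\mathcal G_{po}=L_pL_p^T$. The non-zero singular values $\varsigma_1\ge\dots\ge\varsigma_N$ of $L_p^TER_p$ are the non-zero proper Hankel singular values. Let $Q_1$ and $Q_2$ contain the first $q$ left and right singular vectors, and put

$$\Sigma_q=\operatorname{diag}(\varsigma_1,\dots,\varsigma_q),\qquad W=L_pQ_1\Sigma_q^{-1/2},\qquad T=R_pQ_2\Sigma_q^{-1/2}.$$

Then $W^TET=I_q$ and $\mathcal G_{pc}E^TW=T\Sigma_q$. The balanced truncation of $G_{sp}$ is $(W^TAT,W^TB,CT)$. For $q=N$ it is a minimal balanced realization. When this realization is considered on its own, it is again denoted by $(A,B,C)$. With $\Sigma=\Sigma_N$, it satisfies

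$$A\Sigma+\Sigma A^T+BB^T=0,\qquad A^T\Sigma+\Sigma A+C^TC=0. \tag{5}$$

**Definition 1.** The Hankel semi-norm $\|G\|_H$ is the norm of the operator $(\mathcal Hf)(t)=\int_0^\infty g(t+t')f(t')\,dt'$ on $\mathcal L_2(0,\infty)$, where $g$ is the impulse response of $G_{sp}$.

The following facts are standard [6]:

- A stable model with at most $r$ finite poles has error at least $\varsigma_{r+1}$.
- $\|G\|_H\le\|G_{sp}+F\|_{\mathcal L_\infty}$ for every proper anti-stable $F$.
- $\|G\|_{\mathcal H_\infty}\le2d\,\|G\|_H$ if $G$ is stable, strictly proper and of order at most $d$.

Throughout, $1\le r<q<N$, and $|\cdot|$ denotes the Euclidean norm.

## 3 Filtered Hankel-Norm Approximation

### 3.1 Exact Formulas for Standard Systems

Let (5) hold. For a level $\gamma\in[\varsigma_{r+1},\varsigma_r)$, consider the system [6, 11]

$$(\Sigma^2-\gamma^2I)\dot x=(\gamma^2A^T+\Sigma A\Sigma)x+\Sigma Bu,\qquad y=C\Sigma x. \tag{6}$$

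Its transfer function is denoted by $\tilde G_\gamma$, and the stable strictly proper part of $\tilde G_\gamma$ by $G_\gamma$.

Suppose that $\gamma=\varsigma_{r+1}$ is simple. Let $b^T$ be row $r+1$ of $B$, and let $c$ be column $r+1$ of $C$. By (5), $|b|=|c|$. Also $b\neq0$, since otherwise (5) would force row $r+1$ of $A$ to vanish. Row $r+1$ of (6) is the constraint $b^T(u-B^Tx)=0$. Eliminating $x_{r+1}$ gives Glover's formulas in the form used in [4]:

$$\begin{aligned}
(\check\Sigma^2-\gamma^2I)\dot{\check x}&=(\gamma^2\check A^T+\check\Sigma\check A\check\Sigma+\gamma\check C^T\Upsilon\check B^T)\check x+(\check\Sigma\check B-\gamma\check C^T\Upsilon)u,\\
y&=(\check C\check\Sigma-\gamma\Upsilon\check B^T)\check x+\gamma\Upsilon u.
\end{aligned} \tag{7}$$

Here $\Upsilon=cb^T/|b|^2$, and a check denotes deletion of the state $r+1$. By [6, Theorem 6.3 and Corollary 7.3], the system (7) has no imaginary eigenvalues and exactly $r$ stable ones, and $\|G-G_\gamma\|_H=\varsigma_{r+1}$. Up to its feed-through term, $G_\gamma+P$ is the exact GHNA.

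### 3.2 The Price of the Preliminary Truncation

The approximate GHNA applies (7) to the balanced truncation of order $q$. The next theorem bounds its worst-case error from below, and also that of any other method working with the truncated system.

**Theorem 1.**

1. Let $\varsigma_1>\dots>\varsigma_N>0$ be given. Among stable systems with $m=p=2$ and these Hankel singular values, the supremum of the error of the approximate GHNA is at least
$$\varsigma_1\tanh\frac{\varsigma_{r+1}+2\tau_q}{\varsigma_1}.$$
This tends to the bound (2) as $\varsigma_1\to\infty$.

2. Let $r=1$ and $q=2$. Fix $\varsigma_2>\dots>\varsigma_N>0$ with $2\tau_2\le\varsigma_2$, and fix $\epsilon>0$. For all sufficiently large $\varsigma_1$, there is a family of stable single-input single-output systems with these Hankel singular values and a common balanced truncation of order two, such that every stable $\hat G$ of order at most one satisfies
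$$\sup_G\|G-\hat G\|_H\ge\varsigma_2+\tau_2-\frac{2\tau_2^2}{\varsigma_2}-\epsilon,$$
where the supremum is over the family.

*Proof.* See the Appendix. ∎

### 3.3 Filtered Formulas for Descriptor Systems

By Theorem 1, a loss of higher order requires information beyond the truncated system. The following construction keeps the original pencil and instead truncates the contribution of the Gramians. A smooth cutoff is used to obtain constants that do not depend on gaps.

**Definition 2.** For nodes $\mu_1,\dots,\mu_k>0$ with sum $\mu$, the *filter* $\psi$ is given by

$$\beta(z)=\prod_{j=1}^k\frac{z+\mu_j}{z-\mu_j},\qquad h(z)=\frac{\beta(z)-\beta(z)^{-1}}2,\qquad\psi(z)=\frac{2\mu}{z\,h(z)}.$$

Let $\varsigma_q>\varsigma_{q+1}$. Two choices of the nodes, each with an associated number $\tau$, are considered.

- **(a)** The nodes are $\varsigma_{q+1},\dots,\varsigma_N$, and $\tau=\tau_q$.
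- **(b)** All $k$ nodes equal some $\rho\in[\varsigma_{q+1},\varsigma_q)$, and $\tau=\frac32k\rho$. Here $k\ge3$ is odd and
$$k\ge\sum_{j=1}^N\frac{2\rho\varsigma_j}{\rho^2+\varsigma_j^2}. \tag{8}$$

The terms with $j>q$ in (8) sum to at most $2\tau_q/\rho$. Choice (b) therefore needs only upper bounds for $\varsigma_{q+1}$ and $\tau_q$. With $\rho=\varsigma_{q+1}$ and the smallest admissible $k$, it gives $\tau\le\frac32(q+2)\varsigma_{q+1}+3\tau_q$.

In both cases, $\psi(\varsigma_i)>0$ for $i\le q$. Define

$$\Omega=\operatorname{diag}\left(\frac{\gamma^2-\varsigma_i^2}{\varsigma_i\,\psi(\varsigma_i)}\right)_{i=1}^q$$

and the bordered descriptor system

$$\tilde E=\begin{bmatrix}E^T&0\\0&0\end{bmatrix},\quad
\tilde A=-\begin{bmatrix}A^T&E^TW\\W^TBB^T&\Omega\end{bmatrix},\quad
\tilde B=\begin{bmatrix}0\\W^TB\end{bmatrix},\quad
\tilde C=\begin{bmatrix}C\mathcal G_{pc}E^T&0\end{bmatrix}. \tag{9}$$

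Let $\tilde G$ be its transfer function and $G_h$ the stable strictly proper part of $\tilde G$. The *filtered GHNA* is $\hat G=G_h+P$. The Gramian in $\tilde C$ is eliminated in Section 4.

**Theorem 2.** Let (1) be c-stable, with $\varsigma_r>\varsigma_{r+1}$ and $\varsigma_q>\varsigma_{q+1}$. Let $\gamma\in(\varsigma_{r+1},\varsigma_r)$, or let $\gamma=\varsigma_{r+1}$ if this value is simple. Choose the filter by (a) or (b), and assume $2\tau\le\gamma$. Then the following hold.

1. The pencil $\lambda\tilde E-\tilde A$ is regular. It has no imaginary eigenvalues and exactly $r$ eigenvalues in the open left half-plane, counted with multiplicity.
2. The error satisfies
$$\|G-\hat G\|_H\le\gamma+\frac{2\tau^4}{\gamma^3}.$$
3. The distance to the exact solution $G_\gamma$ satisfies
$$\|G_h-G_\gamma\|_H\le\frac{2\tau^2}\gamma,\qquad\|G_h-G_\gamma\|_{\mathcal H_\infty}\le\frac{8r\tau^2}\gamma.$$

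Choice (a) with $\gamma=\varsigma_{r+1}$ gives (3). At this level, part 3 also transfers every $\mathcal H_\infty$ error bound of the exact GHNA to the filtered one, with the additional term $8r\tau^2/\varsigma_{r+1}$, if the same feed-through term is used.

The theorem is of interest for $m\ge2$. For $m=1$ and $\gamma=\varsigma_{r+1}$, the zero entry of $\Omega$ forces all border variables except the $(r+1)$-st to vanish. Then $\tilde G$ depends neither on $q$ nor on $\psi$, and the classical exact solution is recovered.

### 3.4 Error Analysis

The idea is to treat the level $\gamma$ as a complex variable. At imaginary levels, the factors of the exact solution are bounded independently of the system. The filter expresses the effect of truncation through these bounded quantities.

*Reduction to a balanced realization.* Put

$$J(s)=(-sE^T-A^T)^{-1}E^TW,\qquad\Xi(s)=\Omega+W^TBB^TJ(s).$$

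Block elimination in (9) gives

$$\det(s\tilde E-\tilde A)=\det(sE+A)\det\Xi(s),\qquad\tilde G(s)=C\mathcal G_{pc}E^TJ(s)\,\Xi(s)^{-1}W^TB. \tag{10}$$

The factor $\det(sE+A)$ has no zeros in the closed left half-plane.

The quantities $W^TB$, $B^TJ$ and $C\mathcal G_{pc}E^TJ$ do not change when (1) is replaced by the minimal balanced realization of $G_{sp}$. Indeed, in Weierstrass coordinates $W$ and $\mathcal G_{pc}$ are supported on the slow subsystem, so one may take $E=I$. Let $W_N,T_N$ be the bases for $q=N$. The subspace $\operatorname{im}\mathcal G_{pc}$ is $A$-invariant and contains the columns of $B$ and $\mathcal G_{pc}C^T$. For $x$ in this subspace, $x-T_NW_N^Tx$ lies in $\ker\mathcal G_{po}$, which is $A$-invariant and annihilated by $W_N^T$. Hence $W_N^TAx=(W_N^TAT_N)W_N^Tx$, and the claim follows.

For the rest of this section, it is therefore assumed that $E=I$, $G=G_{sp}$, $W=[I_q,\,0]^T$, and that (5) holds. With $R(s)=(sI-A)^{-1}$, the equations (5) give

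$$\begin{aligned}
R(s)BB^TR(-s)^T&=R(s)\Sigma+\Sigma R(-s)^T,\\
R(-s)^TC^TCR(s)&=\Sigma R(s)+R(-s)^T\Sigma.
\end{aligned} \tag{11}$$

For a diagonal matrix $X$, set

$$V[X](s)=I+B^TR(-s)^TXB,\qquad U[X](s)=CR(s)(I+\Sigma X)B.$$

By (11), $GV[X]-U[X]=C\Sigma R(-s)^TXB$. The two relevant choices of $X$ are

$$X_z=\Sigma(z^2I-\Sigma^2)^{-1},\qquad\Phi=\operatorname{diag}\big(\phi(\varsigma_1),\dots,\phi(\varsigma_q),0,\dots,0\big),\quad\text{where }\phi(z)=\frac{z\,\psi(z)}{\gamma^2-z^2}.$$

Write $V_z,U_z$ for $X=X_z$, and $V,U$ for $X=\Phi$. For $\gamma>\varsigma_{r+1}$, one has $\Xi^{-1}W^TB=\Omega^{-1}W^TBV^{-1}$, and hence

$$\det\Xi=\det\Omega\,\det V,\qquad G-\tilde G=UV^{-1},\qquad G-\tilde G_\gamma=U_\gamma V_\gamma^{-1}. \tag{12}$$

The last identity is the case $q=N$, $\psi\equiv1$, in which (9) reduces to (6).

For real $z$, the identity (13) below is the classical $J$-unitarity relation of the suboptimal problem [2]. Here it is also used for imaginary $z$.

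**Lemma 1.** Fix $s\in i\mathbb R$. If $z^2$ is real and different from all $\varsigma_j^2$, then

$$z^2V_z^*V_z-U_z^*U_z=z^2I. \tag{13}$$

Moreover, the function $\Theta(z)=\begin{bmatrix}V_z\\U_z/z\end{bmatrix}$ satisfies

$$\|\Theta(z)\|=\|\Theta(-z)\|\le\prod_{j=1}^N\left|\frac{z+\varsigma_j}{z-\varsigma_j}\right|\qquad\text{for }\operatorname{Re}z\ge0. \tag{14}$$

*Proof.* Let $R=R(s)$, so that $R^*=R(-s)^T$. Let $X=X_z$ and $Z=I+\Sigma X$. Both matrices are real, and $\Sigma Z=z^2X$. By (11),

$$\begin{aligned}
V_z^*V_z&=I+B^T(XRZ+ZR^*X)B,\\
U_z^*U_z&=B^TZ(\Sigma R+R^*\Sigma)ZB=z^2B^T(XRZ+ZR^*X)B.
\end{aligned}$$

This proves (13).

Since $U_z/z=z\,CR(z^2I-\Sigma^2)^{-1}B$, the function $\Theta$ is rational and bounded at infinity. Its only possible poles are simple ones at $\pm\varsigma_j$. By (13), it is isometric on the imaginary axis. The maximum principle, applied to $\Theta(z)\prod_j(z-\varsigma_j)/(z+\varsigma_j)$ in the right half-plane, gives the inequality in (14). The equality holds because $V_z$ and $U_z$ are even in $z$. ∎

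The next lemma uses the points at which a Blaschke product equals $\pm1$. This device is familiar from proofs of Bernstein inequalities for rational functions [8].

**Lemma 2.** The filter $\psi$ is even, vanishes at the nodes, and satisfies $\psi(\infty)=1$. For $\gamma>\mu$, one has $\psi(\gamma)\ge1-\mu^2/\gamma^2$. The finite poles $\zeta$ of $1/h$ are simple and lie on the imaginary axis, and

$$\sum_\zeta\left|\operatorname{Res}_\zeta\frac1h\right|\le\frac{2\mu}3.$$

*Proof.* The function $\beta$ has poles at the nodes and satisfies $\beta(-z)=1/\beta(z)$. Near infinity,

$$\log\beta(z)=\frac{2\mu}z+\frac{2\sum_j\mu_j^3}{3z^3}+O(z^{-5}).$$

This gives the first three claims. Since $\operatorname{artanh}$ is superadditive, $1<\beta(\gamma)\le(\gamma+\mu)/(\gamma-\mu)$. Thus $h(\gamma)\le2\mu\gamma/(\gamma^2-\mu^2)$, which is the bound on $\psi(\gamma)$.

The poles of $1/h=2\beta/(\beta^2-1)$ are the solutions of $\beta^2=1$. They are imaginary because $|\beta|\ne1$ off the imaginary axis. At such a point $\zeta$,

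$$\frac1{w_\zeta}:=\frac{\beta'(\zeta)}{\beta(\zeta)}=\sum_j\frac{2\mu_j}{|\zeta|^2+\mu_j^2}>0.$$

So the pole is simple, with residue $\pm w_\zeta$. The function $(\beta^2+1)/(\beta^2-1)=\coth\log\beta$ has the same finite poles, with residues $w_\zeta$. Their sum is the coefficient of $1/z$ in its expansion at infinity:

$$\sum_\zeta w_\zeta=\frac{2\mu}3-\frac{\sum_j\mu_j^3}{6\mu^2}.\qquad∎$$

**Lemma 3.** Let the assumptions of Theorem 2 hold with $\gamma>\varsigma_{r+1}$, and fix $s\in i\mathbb R$. Then

$$V=\psi(\gamma)(V_\gamma+\Delta_V),\qquad U=\psi(\gamma)(U_\gamma+\Delta_U),$$

where, for all $w\in\mathbb C^m$,

$$|\Delta_Vw|+\frac{|\Delta_Uw|}\gamma\le\delta|w|,\qquad\delta=\frac{4\tau^2}{3(\gamma^2-\tau^2)}\le\frac49.$$

*Proof.* On stacked pairs $[V;U]$, use the norm $\|[V;U]\|_\gamma=\max_{|w|=1}\big(|Vw|+|Uw|/\gamma\big)$. Put $\mathcal S_z=[V_z;U_z]$. By the Cauchy–Schwarz inequality,

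$$\|\mathcal S_z\|_\gamma\le\sqrt{1+|z|^2/\gamma^2}\;\|\Theta(z)\|. \tag{15}$$

In both cases $\mu\le\tau$, so $\psi(\gamma)\ge1-\tau^2/\gamma^2$. It therefore suffices to show

$$\big\|[V;U]-\psi(\gamma)\mathcal S_\gamma\big\|_\gamma\le\frac{4\tau^2}{3\gamma^2}. \tag{16}$$

Since $V[X]$ and $U[X]$ are affine in $X$, there are matrices $M_j$, independent of $z$, with

$$\mathcal S_z=\mathcal S_\infty+\sum_{j=1}^N\frac{\varsigma_j}{z^2-\varsigma_j^2}M_j,\qquad[V;U]=\mathcal S_\infty+\sum_{j=1}^q\phi(\varsigma_j)M_j.$$

Consider the rational function $\phi(z)\mathcal S_z$. At infinity it equals $-\mathcal S_\infty/z+O(z^{-3})$. Its residues at $\pm\gamma$ sum to $-\psi(\gamma)\mathcal S_\gamma$. The term $M_j$ contributes $\phi(\varsigma_j)M_j$ in total to the residues at $\pm\varsigma_j$. Since $\phi=2\mu/((\gamma^2-z^2)h)$, all other poles are among the points $\zeta$ of Lemma 2. There $\|\Theta(\zeta)\|\le1$, so (15) and Lemma 2 give

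$$\sum_\zeta\big\|\operatorname{Res}_\zeta(\phi\mathcal S)\big\|_\gamma\le\sum_\zeta\frac{2\mu w_\zeta\sqrt{1+|\zeta|^2/\gamma^2}}{\gamma^2+|\zeta|^2}\le\frac{4\mu^2}{3\gamma^2}. \tag{17}$$

*Choice (a).* Here $\phi(\varsigma_j)=0$ for $j>q$. The residue theorem yields

$$[V;U]-\psi(\gamma)\mathcal S_\gamma=-\sum_\zeta\operatorname{Res}_\zeta(\phi\mathcal S).$$

As $\mu=\tau$, (16) follows from (17).

*Choice (b).* Let $z=\rho e^{i\varphi}$ with $0<|\varphi|\le\pi/2$. Then $\beta(z)=(-i\cot(\varphi/2))^k$ is purely imaginary because $k$ is odd. Hence $|h(z)|\ge|\beta(z)|/2$. Also, $\log|\beta(z)|=k\operatorname{artanh}(\cos\varphi)$.

With $\alpha_j=2\rho\varsigma_j/(\rho^2+\varsigma_j^2)\le1$, convexity gives

$$\log\left|\frac{z+\varsigma_j}{z-\varsigma_j}\right|=\operatorname{artanh}(\alpha_j\cos\varphi)\le\alpha_j\operatorname{artanh}(\cos\varphi).$$

By (8) and (14), $\|\Theta(z)\|\le|\beta(z)|\le2|h(z)|$. By parity and continuity, $\Theta/h$ has no pole on the circle $|z|=\rho$ and is bounded there by $2$. The residue theorem on $|z|>\rho$ yields

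$$[V;U]-\psi(\gamma)\mathcal S_\gamma=-\sum_{|\zeta|>\rho}\operatorname{Res}_\zeta(\phi\mathcal S)-\frac1{2\pi i}\oint_{|z|=\rho}\phi(z)\mathcal S_z\,dz.$$

Since $\rho\le\mu/3$ and $\rho\le\gamma/9$, the last term has norm at most

$$\frac{4\mu\rho\sqrt{1+\rho^2/\gamma^2}}{\gamma^2-\rho^2}\le\frac{5\mu^2}{3\gamma^2}.$$

Together with (17), this gives the bound $3\mu^2/\gamma^2=4\tau^2/(3\gamma^2)$. ∎

*Proof of Theorem 2.* In Steps 1 to 3, let $\gamma>\varsigma_{r+1}$.

*Step 1: eigenvalues.* For $0\le\theta\le1$, put $X(\theta)=(1-\theta)X_\gamma+\theta\Phi$ and

$$\begin{aligned}
\chi_\theta(s)&=(\gamma^2-\varsigma_{r+1}^2)\det\big(X(\theta)BB^T-A^T-sI\big)\\
&=(\gamma^2-\varsigma_{r+1}^2)\det(-sI-A^T)\det V[X(\theta)](s).
\end{aligned}$$

On the imaginary axis, (13) gives $|V_\gamma w|\ge|w|$. Since $\psi(\gamma)(1-\delta)\ge5/12$, Lemma 3 implies

$$|V[X(\theta)]w|\ge\big(1-\theta+\theta\psi(\gamma)(1-\delta)\big)|V_\gamma w|\ge\tfrac13|V_\gamma w|.$$

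Consequently, $\chi_0$ has no imaginary zeros, and

$$|\chi_\theta(s)|\ge3^{-m}|\chi_0(s)|\qquad(s\in i\mathbb R). \tag{18}$$

The polynomials $\chi_\theta$ have degree $N$ and depend continuously on $\theta$. So they all have the same number of zeros in the left half-plane.

To count these zeros, let $M=X_\gamma BB^T-A^T$ and $\Gamma=\Sigma^2-\gamma^2I$. By (5), $\Gamma M=\gamma^2A^T+\Sigma A\Sigma$ and

$$\Sigma\Gamma M+M^T\Sigma\Gamma=-\gamma^2BB^T-\Sigma C^TC\Sigma\le0.$$

Thus the form $x^T\Sigma\Gamma x$ is non-increasing along $\dot x=Mx$. It is therefore non-negative on the stable subspace of $M$ and non-positive on the anti-stable one. Since $\Sigma\Gamma$ has $r$ positive and $N-r$ negative eigenvalues, these complementary subspaces have dimensions $r$ and $N-r$. By (10) and (12), $\det(s\tilde E-\tilde A)$ is a non-zero constant multiple of $\chi_1(s)$. This proves part 1.

*Step 2: error.* Fix $s\in i\mathbb R$ and $|w|=1$. Put $a=|U_\gamma w|/\gamma$ and $\kappa=(1-\delta^2)^{-1/2}$. By (13) and the Cauchy–Schwarz inequality,

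$$|V_\gamma w|=\sqrt{1+a^2}\ge a/\kappa+\delta.$$

With Lemma 3, this gives

$$\frac{|(U_\gamma+\Delta_U)w|}{\kappa\gamma}\le\frac a\kappa+\frac{|\Delta_Uw|}\gamma\le|V_\gamma w|-|\Delta_Vw|\le|(V_\gamma+\Delta_V)w|.$$

By (12),

$$\|G-\tilde G\|_{\mathcal L_\infty}\le\kappa\gamma. \tag{19}$$

Also by (12), $(\tilde G_\gamma-\tilde G)V_\gamma=\Delta_U-(G-\tilde G)\Delta_V$. Since $\|V_\gamma^{-1}\|\le1$, it follows that

$$\|\tilde G_\gamma-\tilde G\|_{\mathcal L_\infty}\le\kappa\delta\gamma. \tag{20}$$

*Step 3: constants.* Let $\varepsilon=\tau/\gamma\le1/2$. The functions $(\kappa-1)/\varepsilon^4$ and $\kappa\delta/\varepsilon^2$ are power series in $\varepsilon$ with non-negative coefficients. At $\varepsilon=1/2$, their values are

$$16\left(\frac9{\sqrt{65}}-1\right)<2\qquad\text{and}\qquad\frac{16}{\sqrt{65}}<2.$$

Parts 2 and 3 now follow from (19), (20) and the facts in Section 2, since $G_h-G_\gamma$ has order at most $2r$.

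*Step 4: the optimal level.* Let $\varsigma_{r+1}$ be simple with $2\tau\le\varsigma_{r+1}$, and let $\gamma\downarrow\varsigma_{r+1}$. The filter does not depend on $\gamma$. Move the prefactor of $\chi_\theta$ into row $r+1$ of the determinant. This row converges to

$$\varsigma_{r+1}\big(1-\theta+\theta\psi(\varsigma_{r+1})\big)\,b^TB^T,$$

whose diagonal entry is non-zero. The other rows also converge. Hence the limit polynomials have degree exactly $N-1$, depend continuously on $\theta$, and satisfy (18).

The limit of $\chi_0$ is a non-zero multiple of the characteristic polynomial of (7). It has $r$ zeros in the left half-plane and none on the imaginary axis. By (18), the same holds for the limit of $\chi_1$. Since $\det\Omega/(\gamma^2-\varsigma_{r+1}^2)$ has a finite non-zero limit, part 1 follows.

The pencils of (6) and (9) depend continuously on $\gamma$, and their limits are invertible at each $s\in i\mathbb R$. So (19) and (20) pass to the limit pointwise. In particular, the limit $\tilde G$ is proper, and Step 3 applies again. ∎

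## 4 Numerical Methods for the Filtered GHNA

Only the $r$ stable eigenvalues of (9) are needed. Let $Y=[Y_1;Y_2]$ and $Z=[Z_1;Z_2]$ be bases of the corresponding right and left deflating subspaces, normalized by $Z^T\tilde EY=I_r$. Then $G_h$ has the realization

$$A_h=Z^T\tilde AY,\qquad B_h=Z_2^TW^TB,\qquad C_h=CS,\quad\text{where }S=\mathcal G_{pc}E^TY_1. \tag{21}$$

The first block row of $\tilde AY=\tilde EYA_h$ reads $-A^TY_1=E^TY_1A_h+E^TWY_2$. Multiplying the first equation of (4) by $Y_1$ therefore gives the Sylvester equation

$$AS-ESA_h=ET\Sigma_qY_2-P_\ell BB^TP_\ell^TY_1. \tag{22}$$

It contains no Gramian, and it determines $S$ whenever $A_h$ and $\lambda E-A$ have no common eigenvalue. In the remaining case, $G_h$ is still determined by the same data through (10), because (11) gives

$$C\mathcal G_{pc}E^TJ(s)=G_{sp}(s)B^TJ(s)-C(sE-A)^{-1}ET\Sigma_q.$$

Let $\alpha>0$ be such that $-\alpha$ is not an eigenvalue of (9). By Theorem 2, the wanted eigenvalues correspond exactly to the eigenvalues of

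$$(\tilde A+\alpha\tilde E)^{-1}(\tilde A-\alpha\tilde E)$$

outside the closed unit disk. They are thus the dominant ones for a subspace or Arnoldi iteration. Applying this operator requires a sparse factorization of $\alpha E-A$ and a Schur complement of size $q$.

**Algorithm 1: Filtered GHNA**

1. Compute $\Sigma_q$, $W$ and $T$, where $q$ is chosen such that $\varsigma_q>\varsigma_{q+1}$ and $2\tau\le\varsigma_{r+1}$.
2. Set $\gamma=\varsigma_{r+1}$ if this value is simple. Otherwise choose $\gamma\in(\varsigma_{r+1},\varsigma_r)$.
3. Evaluate the filter of Definition 2 and form $\Omega$.
4. Compute the stable deflating subspaces of $\lambda\tilde E-\tilde A$.
5. Form $(A_h,B_h,C_h)$ by (21), using (22) when it is uniquely solvable.
6. Append the reduced fast subsystem realizing $P$, as in [4, 12].

## 5 Examples

### 5.1 Two Systems of Order Three

The first example shows that a different filter cannot improve the exponent in (3). For small $\tau>0$, let $d=\sqrt{2\tau}$ and

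$$A=\begin{bmatrix}-\frac14&-\frac23&-\frac d{2+\tau}\\[2pt]\frac13&-\frac12&-\frac d{1-\tau^2}\\[2pt]-\frac d{2+\tau}&\frac{\tau d}{1-\tau^2}&-1\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\\d&0\end{bmatrix},\qquad C=\begin{bmatrix}1&1&d\end{bmatrix}.$$

This system $G^{\mathrm I}$ is stable and satisfies (5) with $\Sigma=\operatorname{diag}(2,1,\tau)$. Let $G^0$ be its balanced truncation of order two. The system $G^{\mathrm{II}}=\operatorname{diag}\big(G^0,\,2\tau/(s+1)\big)$ has the same Hankel singular values as $G^{\mathrm I}$.

**Theorem 3.** Let $r=1$, $q=2$ and $\gamma=1$. There is a constant $c_0>0$ with the following property for all sufficiently small $\tau$. If $\psi(\varsigma_1)$ and $\psi(\varsigma_2)$ in (9) are replaced by any non-zero real numbers, the same for $G^{\mathrm I}$ and $G^{\mathrm{II}}$, then for at least one of the two systems either part 1 of Theorem 2 fails or the error is at least $1+c_0\tau^4$.

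*Proof.* Consider a balanced single-output system with $\varsigma_1=2$ and $\varsigma_2=1$. Its left singular functions are $u_j(t)=Ce^{At}e_j/\sqrt{\varsigma_j}$. For $a>0$, put

$$\varrho(a)=\sqrt2\,\frac{C(aI-A)^{-1}e_2}{C(aI-A)^{-1}e_1}.$$

Then $u_2-\varrho(a)u_1$ is orthogonal to $e^{-at}$. Applying the adjoint of the error operator to this function shows that every first-order model with pole $-a$ satisfies

$$\|G-\hat G\|_H^2\ge1+\frac{3\varrho(a)^2}{1+\varrho(a)^2}. \tag{23}$$

For $G^0$, one finds $\varrho^0(a)=\sqrt2\,(a-\frac5{12})/(a+\frac56)$. As $\tau\to0$, the function $\varrho^{\mathrm I}$ belonging to $G^{\mathrm I}$ converges to $\varrho^0$ near $5/12$, together with its derivative.

Suppose that, along a sequence $\tau\to0$, part 1 of Theorem 2 holds for both systems and both errors are $1+o(\tau^4)$. Let $x_1=1/\Omega_{11}$. For $G^{\mathrm{II}}$, the finite eigenvalues of (9) are $\frac14+x_1$ and $1$. Applying (23) to the first output gives $x_1=-\frac23+o(\tau^2)$.

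For $G^{\mathrm I}$, the constraint from $\Omega_{22}=0$ removes the second state. The finite eigenvalues of (9) are the zeros of $\chi(s;x_1,0)$, where

$$\chi(s;x_1,x_3)=\left(s-\tfrac14-x_1\right)(s-1-2\tau x_3)-2\tau\left(\tfrac1{2+\tau}+x_1\right)\left(\tfrac1{2+\tau}+x_3\right).$$

The exact solution (6) corresponds to $x_1^*=-\frac23$ and $x_3^*=\tau/(1-\tau^2)$. Its stable pole is $s^*=-\frac5{12}+O(\tau)$. Since its error is $1$, (23) gives $\varrho^{\mathrm I}(-s^*)=0$. Now

$$\chi(s^*;x_1,0)=2\tau x_3^*\left(s^*-\tfrac14+\tfrac1{2+\tau}\right)+o(\tau^2)=-\tfrac13\tau^2+o(\tau^2),$$

while $\partial_s\chi(s^*;x_1,0)\to-\frac{17}{12}$. So the computed pole is $s^*-\frac4{17}\tau^2+o(\tau^2)$. Since $(\varrho^0)'(5/12)\neq0$, (23) bounds the loss from below by a positive multiple of $\tau^4$. This is a contradiction. ∎

### 5.2 The Spectrum of a Stokes Equation

To show the size of the bounds, they are evaluated on the Hankel singular values reported for the Stokes example in [4], with $r=4$ and $\varsigma_5=1.837\cdot10^{-6}$. The table lists the guaranteed relative loss $\|G-\hat G\|_H/\varsigma_5-1$. The entries are a priori bounds, not measured errors. They hold for every c-stable system with these singular values, whatever its number of inputs and outputs.

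| $q$ | Approximate GHNA, bound (2) | Filter (a) | Filter (b), $\rho=\varsigma_{q+1}$, $k=3$ |
|---|---|---|---|
| 6 | $1.2\cdot10^{-1}$ | $2.5\cdot10^{-5}$ | $4.9\cdot10^{-3}$ |
| 8 | $8.8\cdot10^{-3}$ | $7.5\cdot10^{-10}$ | $8.2\cdot10^{-8}$ |
| 10 | $1.1\cdot10^{-4}$ | $1.6\cdot10^{-17}$ | $8.3\cdot10^{-16}$ |

## 6 Conclusion

A balanced truncation before the Hankel-norm approximation can cost asymptotically twice the discarded tail. In the worst case, no processing of the truncated system removes a loss of first order. Under the assumptions of Theorem 2, the same singular vectors, filtered and attached to the original pencil, reduce the loss to fourth order with the absolute constant two. The additional work is one bordered eigenvalue problem for $r$ eigenvalues and, generically, one Sylvester equation.

Rounding errors and errors in the leading singular vectors were not analyzed, and no implementation was tested. For balanced truncation, the effect of inexact Gramians is studied in [14]. A corresponding analysis of the filtered method remains open.

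## Appendix

The proof of Theorem 1 uses the balanced canonical form of [9], written as a descriptor system. Let $\lambda_i$ be non-zero real numbers with distinct moduli, and let $a_i>0$. With $\mathbf 1$ the vector of ones, put

$$G[\lambda;a](s)=\mathbf 1^T(sE+K)^{-1}\mathbf 1,\qquad E=\operatorname{diag}\left(\frac1{2\lambda_ia_i}\right),\qquad K_{ij}=\frac1{\lambda_i+\lambda_j}.$$

For $\Lambda=\operatorname{diag}(\lambda_i)$, one has $\Lambda K+K\Lambda=\mathbf 1\mathbf 1^T$. In order one, $G[\lambda;a](s)=2\lambda a/(s+a)$.

**Lemma 4.**

1. $G[\lambda;a]$ is stable, with Hankel singular values $|\lambda_i|$. Balanced truncation deletes the pairs $(\lambda_i,a_i)$ with the smallest $|\lambda_i|$.
2. As $a_j\to0$, the transfer function converges to the one with the pair $j$ deleted. As $a_j\to\infty$, it converges to $2\lambda_j$ plus the one with the pair $j$ deleted and every other $a_i$ replaced by $a_i\big(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\big)^2$. Both limits are locally uniform in $\operatorname{Re}s>0$.
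3. In order two with $\lambda_1>|\lambda_2|$, the stable strictly proper part of (7) for $r=1$ is $G\big[\lambda_1;\,a_1\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}\big]$.

*Proof.* Suppose $(sE+K)x=0$ with $x\ne0$ and $\operatorname{Re}s\ge0$. Then $|\mathbf 1^Tx|^2=-2\operatorname{Re}(s)\,x^*\Lambda Ex$, where $\Lambda E$ is positive definite. So $s$ is imaginary and $\mathbf 1^Tx=0$. It follows that $(-sE+K)\Lambda x=0$. Repeating the argument gives $\mathbf 1^T\Lambda^lx=0$ for all $l\ge0$, and hence $x=0$. This contradiction proves stability. Both Gramians equal $\Lambda E^{-1}$, so a diagonal scaling balances the system. Part 1 follows.

For part 2, eliminate the state $j$. As $a_j\to0$, the pivot tends to infinity and the state decouples. As $a_j\to\infty$, the pivot tends to $1/(2\lambda_j)$. With $d_i=(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$, the claim then follows from

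$$K_{il}-2\lambda_jK_{ij}K_{jl}=d_iK_{il}d_l,\qquad1-2\lambda_jK_{ij}=d_i.$$

For part 3, insert $\check A=-a_1$, $\check B=\check C=\sqrt{2\lambda_1a_1}$, $\check\Sigma=\lambda_1$ and $\gamma\Upsilon=\lambda_2$ into (7). ∎

Two further observations are needed. Put $f_a(t)=e^{-at}$ for $a>0$.

First, $\langle\mathcal Hf_a,f_{a'}\rangle$ is the negative divided difference of $G_{sp}$ at $a$ and $a'$. The functions $f_a$ span a dense subspace of $\mathcal L_2(0,\infty)$. Hence, for fixed $\hat G$, the error $\|G-\hat G\|_H$ is lower semicontinuous under the limits of Lemma 4.

Second, for $L>0$ the Hankel operator of $G[L;a']$ is $L$ times the orthogonal projector onto $f_{a'}$. The Hankel operator of a first-order model $\hat G$ with pole $-a$ vanishes on $f_a^\perp$. Computing the angle between $f_a$ and $f_{a'}$ gives

$$\|G[L;a']-\hat G\|_H\ge L\,\frac{|a-a'|}{a+a'}. \tag{24}$$

*Proof of Theorem 1.* Write $L=\varsigma_1$, $\varsigma=\varsigma_{r+1}$, $\tau=\tau_q$ and $\beta(z)=\prod_{j>q}\frac{z+\varsigma_j}{z-\varsigma_j}$.

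*Part 1.* Take $\lambda=(L,-\varsigma,\varsigma_{q+1},\dots,\varsigma_N)$ and $a_1=1$. Place the remaining singular values in a second, decoupled input-output channel. Balanced truncation and (7) preserve this decoupling. By Lemma 4, the first channel of the approximate GHNA is, up to a constant,

$$G[L;a_h]\qquad\text{with }a_h=\frac{L+\varsigma}{L-\varsigma},$$

whatever the other $a_i$ are.

Now let $a_2\to0$, and then let the parameters of the discarded states tend to infinity one after another. Up to a constant, the first channel of $G$ tends to $G[L;\beta(L)^{-2}]$. By semicontinuity and (24), the supremum of the error is at least

$$L\tanh\left(\tfrac12\log\big(a_h\beta(L)^2\big)\right)=L\tanh\Big(\operatorname{artanh}\frac\varsigma L+2\sum_{j>q}\operatorname{artanh}\frac{\varsigma_j}L\Big)\ge L\tanh\frac{\varsigma+2\tau}L.$$

*Part 2.* The family consists of the systems $G[\lambda;a]$ with $\lambda=(L,\varsigma,\pm\varsigma_3,\dots,\pm\varsigma_N)$, all signs equal, and $a_1=a_2=1$. They share one balanced truncation of order two. By Lemma 4 and semicontinuity, it suffices to bound $\max_\pm\|G^\pm-\hat G\|_H$ from below, where

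$$G^\pm=G\big[(L,\varsigma);\,(\beta(L)^{\mp2},\beta(\varsigma)^{\mp2})\big].$$

Let $-a$ be the pole of $\hat G$. If $\hat G$ is constant, choose any $a>0$. The space $f_a^\perp$ is the range of the isometry that multiplies Laplace transforms by $(a-s)/(a+s)$. Composing the Hankel operator of $G^\pm$ with this isometry gives an operator of norm at most $\|G^\pm-\hat G\|_H$.

This operator is the Hankel operator of the realization $(-E^{-1}K,\,E^{-1}\mathbf 1,\,\mathbf 1^T)$ of $G^\pm$, with the input vector multiplied by $(aE+K)^{-1}(aE-K)$. The cross Gramian of the unmodified realization is $\Lambda$. Hence the non-zero eigenvalues of the operator are those of $(aE+K)^{-1}(aE-K)\Lambda$. With $\pi_1=a\beta(L)^{\pm2}$ and $\pi_2=a\beta(\varsigma)^{\pm2}$, the eigenvalues $\nu$ of this matrix solve

$$\big[(\pi_1-1)L-(\pi_1+1)\nu\big]\big[(\pi_2-1)\varsigma-(\pi_2+1)\nu\big]=\frac{4L\varsigma(L+\nu)(\varsigma+\nu)}{(L+\varsigma)^2}. \tag{25}$$

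Every root therefore satisfies $|\nu|\le\|G^\pm-\hat G\|_H$.

Suppose that the assertion fails along a sequence $L\to\infty$. Then both errors stay bounded. By part 3 of Lemma 4, $G^\pm$ lies at distance $\varsigma$ from $G[L;a^\pm]$ with $a^\pm=1+O(1/L)$. So (24) forces $a=1+O(1/L)$. Pass to a subsequence with $L(a-1)\to2(y-\varsigma)$ for some real $y$, and set

$$\eta=\frac{\beta(\varsigma)^2-1}{\beta(\varsigma)^2+1}=\tanh\Big(2\sum_{j>2}\operatorname{artanh}\frac{\varsigma_j}\varsigma\Big).$$

Then $\eta<1$, and $\eta\le2\tau/\varsigma$ by subadditivity of $\tanh$. Since $(\pi_1-1)L\to2(y\pm2\tau-\varsigma)$, the roots of (25) converge to those of

$$\nu^2-\varsigma^2=(y\pm2\tau)(\nu\mp\eta\varsigma).$$

Choose the sign for which $\pm y\ge0$, and put $\nu'=\pm\nu$. The equation becomes

$$\nu'^2-\varsigma^2=(|y|+2\tau)(\nu'-\eta\varsigma).$$

It has a root $\nu'>\varsigma$, because $\eta<1$. For this root, $\nu'^2-\varsigma^2\ge2\tau(\nu'-2\tau)$. Using $2\tau\le\varsigma$,

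$$\nu'\ge\tau+\sqrt{\varsigma^2-3\tau^2}\ge\varsigma+\tau-\frac{2\tau^2}\varsigma.$$

This contradicts the assumed failure of the assertion. ∎
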